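# Deriving the 0.84 Pinwheel Density Bound by Hand from Kawamura's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Rho and Kleinberg proved that every pinwheel instance with integer periods at least 4 and density at most 0.84 is schedulable. Their proof rests on a computer search made for this purpose, as does the later proof of the sharp bound 0.85 by Fujiwara, Gutowski, Ouchi and Wolff. We derive the 0.84 bound by hand from the published lemma behind Kawamura's 5/6 theorem. That lemma was verified by computer, and it is our only computational input. The rest of the proof averages two ways of folding an instance and finishes with a short case analysis using nine schedules of length at most 15.

## 1 Introduction

### 1.1 Problem Statement

A *pinwheel instance* $A$ is a finite list of jobs with positive integer periods. It is *schedulable* if one job can be performed per day, forever, so that a job of period $a$ occurs in every $a$ consecutive days. Its *density* is $D(A)=\sum_{a\in A}1/a$. Exponents denote repetition, so $(4,5^2)=(4,5,5)$.

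Let $G(m)$ be the supremum of the $d$ for which every instance with periods at least $m$ and density at most $d$ is schedulable. Kawamura [5] proved $G(1)=5/6$. The unschedulable instances $(3,4,4,x)$ show that a larger value requires $m\ge4$.

### 1.2 Related Work

Kawamura reduces every instance to one with periods below $\theta=22$ by *folding*, that is, by merging long-period jobs in pairs (see also [3]). He checks the resulting finite family by computer (Fact 2.3 below). Folding and this check do not give 0.84. For example, $(4,5,6,9,9,900)$ has density 0.84, and its fold lies outside the family.

Mishra, Rho and Kleinberg [7] proved $G(4)\ge0.84$ with a new search over every even $\theta$ from 12 to 30. It uses an unfolding procedure and about 10 MB of lists.

Fujiwara, Gutowski, Ouchi and Wolff [2] obtained the sharp value $17/20$, even for real periods. They fold to ten jobs and use an SMT solver to show that stored families of schedules cover all cases. Fetik [1] reports that Arisan also determined $G(4)$; we have not seen that manuscript.

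We take three devices from Kawamura: the weight $1/(a+1)$, leaving the longest job out of the density, and writing schedules as words of periods. Merging three jobs at once is used heuristically in the solver of [7]. Mishra [6] reduces the loss from folding in the covering version of the problem, in a spirit similar to Section 2.2.

### 1.3 Contribution

We prove the theorem of [7] at full strength, with no computer search specific to $m=4$. There are two steps.

1. We fold a minimal counterexample in two ways, one starting with a pair and the other with a triple. Applying Kawamura's lemma to both shows that at most four of its periods exceed 10.
2. We merge these few jobs into short-period jobs and schedule the result directly.

The proof is not computer-free, because it cites Kawamura's lemma. The simplification is that everything beyond that lemma, which was already needed for $5/6$, is printed here and can be checked by hand. We do not recover the bound $17/20$.

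## 2 The Density Bound for $m=4$

### 2.1 Proof

We use three known facts.

**Fact 2.1** (Merging [5, Lemma 4]). *Let $k,p$ be positive integers. Replace $k$ jobs whose periods are all at least $kp$ by one job of period $p$. If the new instance is schedulable, so is the old one.*

Indeed, the $k$ jobs take turns on the days of the new job. The case $k=1$ lowers a period. Thus merging and lowering preserve unschedulability.

**Fact 2.2** ([4]). *An instance with at most two distinct periods and density at most 1 is schedulable.*

For $(p^i,q^j)$, give day $t$ to the first group when $\lfloor ti/p\rfloor>\lfloor(t-1)i/p\rfloor$, and otherwise to the second. Any $p$ consecutive days contain $i$ days of the first group, and any $q$ consecutive days contain at most $\lceil qi/p\rceil\le q-j$ of them. Within each group the jobs take turns.

Define
$$w(a)=\begin{cases}1/a&a\le10,\\ 1/(a+1)&a\ge11,\end{cases}\qquad v(a)=\begin{cases}1/a&a\le33,\\ 1/(a+1)&a\ge34.\end{cases}$$
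Let $W(A)$ and $V(A)$ be the sums of these weights over $A$, so that $W(A)\le V(A)\le D(A)$.

**Fact 2.3** (Kawamura [5, Lemma 6]). *Every instance $A$ with integer periods at most 21 and $W(A)<\frac56+\frac1{22}$ is schedulable.*

Call an instance *short* if its periods lie in $\{4,\dots,10\}$, apart from at most one job of period 15. Its *cost* is its density, except that the job of period 15 counts as $0.075$.

**Lemma 2.4.** *Every short instance of cost at most $0.915$ is schedulable.*

Let $B^+$ be the instance $B$ with one *extra job* of period $\max(21,\max B)$. Call $B$ a *counterexample* if its periods are at least 4, $V(B)\le0.84$, and $B^+$ is unschedulable. A counterexample is *minimal* if it has the fewest jobs.

A minimal counterexample has at least four jobs, since otherwise the jobs of $B^+$ could take turns. It has at most one 8 and at most one 10, since two could be merged without changing $V$.

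**Lemma 2.5.** *Let $B$ be a minimal counterexample. Let $R$ consist of its jobs of period at most 10, let $E$ consist of the others, and let $N$ be the integer $2520\,D(R)$. Then either $B^+$ can be merged into a short instance of cost at most $0.915$, or $E$ and $N$ are as in the first two columns of Table 1.*

| $E$ | $N$ | $R$ | $E$ and the extra job merge into | then lower to |
|---|---|---|---|---|
| $(13)$ | 1920–1922 | $(6^2,7^3)$ | $(6)$ | $(6^6)$ |
| | | $(7^3,9^3)$ | $(6)$ | $(6^4,9^3)$ |
| $(15)$ | 1943–1948 | $(5,7^4)$ or $(4,7^2,8,9)$ | $(7)$ | $(4,7^5)$ |
| | | $(4,5,9^2,10)$ | $(15^2)$ | $(4,5,8^3,15^2)$ |
| $(17^2)$ | 1820 | $(4^2,9^2)$ | $(5)$ | $(4^3,8^2)$ |
| | | $(5^2,9^2,10)$ | $(5)$ | $(5^3,8^3)$ |
| | | $(6^3,9^2)$ | $(5)$ | $(4,6^3,8^2)$ |
| | | $(6,9^5)$ | $(5)$ | $(5^2,9^5)$ |
| $(21,26,27)$ | 1806 | $(4,5,6,10)$ | $(5)$ | $(4,5^2,6,10)$ |

*Table 1: The exceptional cases.*

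Lemma 2.5 is proved in Sections 2.2 and 2.3, and Lemma 2.4 in Section 3.

**Theorem 2.6.** *Every instance with integer periods at least 4 and density at most $0.84$ is schedulable.*

*Proof.* An instance violating the theorem is a counterexample, so suppose a minimal counterexample $B$ exists. By Lemmas 2.4 and 2.5, $E$ and $N$ appear in Table 1. If $R$ has $n_a$ jobs of period $a$, then
$$N=315u+252f+360n_7+420n_6+280n_9,$$
where $u=2n_4+n_8$ and $f=2n_5+n_{10}$. Hence
$$u\equiv3N\pmod4,\qquad f\equiv3N\pmod5,\qquad n_7\equiv5N\pmod7.$$

For $N=1921,1922,1943,1947,1948$, the least residues already give $315u+252f+360n_7>N$. For $N=1920,1944,1945,1946,1820,1806$, they leave remainders $840,0,280,560,1820,420$, respectively.

A remainder must be made up of 420s, 280s and 1260s, where a 1260 raises $u$ by 4 or $f$ by 5. Since $n_8,n_{10}\le1$, this gives exactly the lists $R$ in Table 1. Each instance in the last column is schedulable by Fact 2.2 or Table 3. So $B^+$ is schedulable, a contradiction. ∎

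### 2.2 Folding in Two Ways

Since $\lfloor a/k\rfloor+1\ge(a+1)/k$, we have
$$w(\lfloor a/k\rfloor)\le k\,w(a)\qquad\text{whenever }a\ge11k.\tag{1}$$
The next lemma is Kawamura's folding argument.

**Lemma 2.7.** *Let $\theta\ge22$ be an integer. An unschedulable instance $A$ with all periods below $\theta$ has $W(A)\ge\frac56+\frac1\theta$.*

*Proof.* The case $\theta=22$ is Fact 2.3. For larger $\theta$, merge the jobs of period $\theta-1$ in pairs. By (1), this does not increase $W$. If one is left over, lower it to $\theta-2$, which adds $\frac1{\theta-1}-\frac1\theta$. Now apply the lemma for $\theta-1$. ∎

**Lemma 2.8.** *Let $B$ be a minimal counterexample with periods $b_1\ge b_2\ge\cdots$.*

1. *If $b_2\le21$, then $b_1\le43$.*
2. *If $b_2\ge22$, then $b_2\le32$ and $b_1\le33$.*
3. *If $b_2\ge22$ and $b_1\ge30$, then $V(B)-W(B)\le\frac1{275}$.*

*Proof.* Put $p=\lfloor b_1/2\rfloor$. If $\max(p,b_2)\le21$, all three claims hold, so assume otherwise. The extra job then has period $b_0=b_1$.

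Merge $b_0$ and $b_1$ into $p$. The result can be lowered to $(B')^+$, where $B'$ is $B$ with $b_1,b_2$ replaced by the single period $\min(p,b_2)$. Minimality gives $V(B')>V(B)$. Therefore $p<b_2$ and
$$v(p)>v(b_1)+v(b_2).\tag{2}$$
In particular $b_2\ge22$, which proves the first claim. By (1), inequality (2) fails for $p\ge34$. So $p\le33$, and
$$w(b_2)\le v(b_2)<\frac1p-\frac1{2p+2}.\tag{3}$$

Let $\theta=\max(22,p+1)$, and let $b_0,\dots,b_k$ be the periods of $B^+$ that are at least $\theta$. Here $k\ge2$. Group them in two ways:
$$(b_0,b_1),\ (b_2,b_3),\ \dots\qquad\text{and}\qquad(b_0,b_1,b_2),\ (b_3,b_4),\ \dots$$
Merge each group of size $j\in\{2,3\}$ ending in $b_i$ into $\lfloor b_i/j\rfloor$. Exactly one of the two groupings leaves $b_k$ alone; there we lower it to $\theta-1$.

This gives two unschedulable instances with periods below $\theta$. Each of $b_1,\dots,b_k$ ends a merged group in exactly one of them. Adding the two bounds from Lemma 2.7 and using (1), we obtain
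$$\frac53+\frac2\theta\le2W(B)-2w(b_2)+w(\lfloor b_2/3\rfloor)+\frac1\theta.$$
Since $V(B)\le0.84=\frac56+\frac1{150}$, it follows that
$$\frac1\theta+2w(b_2)-w(\lfloor b_2/3\rfloor)\le\frac1{75}-2\bigl(V(B)-W(B)\bigr).\tag{4}$$

Suppose $b_2\ge33$. By (1), the left side of (4) is at least $\frac1\theta-w(b_2)$. If $\theta=22$, this is at least $\frac1{22}-\frac1{34}>\frac1{75}$. Otherwise $\theta=p+1$ with $22\le p\le33$, and by (3) it exceeds
$$\frac{p-2}{2p(p+1)}\ge\frac{31}{2244}>\frac1{75}.$$
Both contradict (4), so $b_2\le32$. As $\frac1{17}-\frac1{36}<\frac1{32}$, inequality (3) now gives $p\le16$. This proves the second claim.

If $b_1\ge30$, then (2) gives $\frac1{b_2}<\frac1{15}-\frac1{31}<\frac1{29}$, so $30\le b_2\le32$. The left side of (4) is then at least $\frac1{22}+\frac2{33}-\frac1{10}=\frac1{165}$, which proves the third claim. ∎

### 2.3 Merging the Long Periods

*Proof of Lemma 2.5.* Let $b_1\ge\dots\ge b_k$ be the periods of $B$ that are at least 22, where possibly $k=0$. By Lemma 2.8, they are at most 43, and at most 33 if $k\ge2$. Divide $E$ into *blocks*, each with a *saving*:

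- A job with period $11\le e\le21$ is a *single*. It saves $\frac1e-\frac1{e+1}\ge\frac1{462}$.
- Each of $(b_2,b_1),(b_4,b_3),\dots$ is a *pair*. A pair $(b',b)$ with $b'\le b$ saves $\frac1{b'}+\frac1b-w(\lfloor b/2\rfloor)\ge\frac2{b(b+1)}\ge\frac1{561}$.
- If $k$ is odd, $b=b_k$ is a *lone job*. It saves $v(b)+\frac1{22}-w(\lfloor b/2\rfloor)\ge\frac1{22}-\frac1{b+1}$.

Let $S$ be the total saving. Merge the extra job with $b_1$, then $b_2$ with $b_3$, and so on, lowering a leftover job to 21. The result has periods at most 21 and weight $V(B)+\frac1{22}-S$. Fact 2.3 therefore gives
$$\tfrac56+S\le V(B)\le0.84,\qquad\text{so}\qquad S\le\tfrac1{150}.\tag{5}$$

This excludes the single 11. It excludes a lone job $b\ge25$ by the bound above, and $b=22,24$ by substitution. A lone 23 saves more than $0.0055$, which leaves no room for another block. Thus all periods are at most 33, and $V(B)=D(B)$.

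Suppose there are at least two blocks. If some period were at least 30, the top pair and one other block would give
$$V(B)-W(B)=\sum_{a\in E}\frac1{a(a+1)}\ge\frac1{33\cdot34}+\frac3{32\cdot33}>\frac1{275},$$
contrary to Lemma 2.8. So all periods are at most 29. Every block then saves at least $\frac1{462}$, and hence at most $\frac1{150}-\frac1{462}<0.00451$.

Only the following blocks qualify. Savings are rounded down in units of $10^{-5}$, so by (5) they total at most 666.

| single | 15 | 16 | 17 | 18 | 19 | 20 | 21 |
|---|---|---|---|---|---|---|---|
| saving | 416 | 367 | 326 | 292 | 263 | 238 | 216 |

| pair | (23,23) | (25,25) | (26,27) | (27,27) | (28,29) | (29,29) |
|---|---|---|---|---|---|---|
| saving | 362 | 307 | 407 | 264 | 353 | 229 |

Three restrictions follow.

- With three or more blocks, $E$ is $(21^3)$ or $(21^2,29^2)$.
- Two singles that are both at most 17 are both 17.
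- The pair $(23,23)$ can be accompanied only by a single $e\ge18$, by $(27,27)$, or by $(29,29)$.

Hence, whatever the number of blocks, $E$ either appears in Table 2 or is one of
$$(12),\quad(13),\quad(15),\quad(17^2),\quad(21,26,27).$$

| $E$ | $E$ and the extra job merge into | cost minus $D(E)$ is at most |
|---|---|---|
| empty | $(15)$ | $0.075$ |
| $(a)$, with $a=14$ or $16\le a\le23$ | $(\min(10,\lfloor a/2\rfloor))$ | $\frac17-\frac1{14}$ |
| one pair $(b_2,b_1)$ | $(\lfloor b_2/3\rfloor)$ | $\frac17-\frac1{23}-\frac1{33}$ |
| $(e,e')$, with $18\le e\le e'$ | $(6)$ | $\frac16-\frac2{21}$ |
| $(e,e')$, with $e\le17<e'$ | $(\lfloor e'/2\rfloor,15)$ | $0.075+\frac19-\frac1{17}-\frac1{19}$ |
| $(e,23^2)$, with $e\ge18$ | $(\lfloor e/2\rfloor,10)$ | $\frac19+\frac1{10}-\frac1{19}-\frac2{23}$ |
| $(e,25^2)$, or $(e,26,27)$ with $e\le20$ | $(8,15)$ | $0.075+\frac18-\frac1{20}-\frac1{26}-\frac1{27}$ |
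| $(e,b',b)$, with $27\le b'\le b\le29$ | $(9,15)$ | $0.075+\frac19-\frac1{21}-\frac2{29}$ |
| $(21^3)$, or four periods in $[25,29]$ | $(5)$ | $\frac15-\frac4{29}$ |
| $(23^2,27^2)$, $(23^2,29^2)$ or $(21^2,29^2)$ | $(9,10)$ | $\frac19+\frac1{10}-\frac2{23}-\frac2{29}$ |

*Table 2: Merging $E$, where $15\le e,e'\le21$. When the result is two jobs, one of them 15, the job $e$ is lowered to 15 and the rest are merged. In the other rows with two resulting jobs, the two shortest jobs form one group and the rest form the other.*

Every entry in the last column is at most $0.075$. So in these cases $B^+$ merges into a short instance of cost at most $D(B)+0.075\le0.915$.

In the five remaining cases, (5) gives
$$\tfrac56+S-D(E)\le D(R)\le0.84-D(E).$$
For $E=(12)$ this implies $1906.1<N\le1906.8$, which is impossible. For the other four it gives the ranges of $N$ in Table 1. ∎

## 3 Scheduling Short Instances

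### 3.1 Schedules

Each word in Table 3 is repeated forever, and the jobs of period $p$ take turns on the letters $p$. If there are $k$ such jobs, one checks that the distance from each letter $p$ to the $k$-th following letter $p$ is at most $p$. The first word is taken from the data accompanying [5], and five-job instances were classified in [3].

| instance | word |
|---|---|
| $(4,5^2,7^2)$ | 5 4 5 7 5 4 7 |
| $(4,5^2,6,10)$ | 5 4 5 6 4 5 10 5 4 6 |
| $(4,6^3,8^2)$ | 6 4 6 8 |
| $(4,5,6,8,9,15)$ | 8 4 6 5 9 4 6 8 5 4 9 6 4 5 15 |
| $(5^2,6,7^2,14)$ | 5 7 6 5 7 5 6 5 7 5 6 7 5 14 |
| $(4,7,9^4,11)$ | 9 4 9 7 9 4 9 7 9 4 11 |
| $(5,6^2,9^4)$ | 6 5 9 6 9 5 6 9 9 |
| $(5,7^4,9,14)$ | 5 7 9 7 5 7 7 14 7 5 7 9 7 7 |
| $(4,5,8^3,15^2)$ | 4 8 8 4 5 8 15 4 8 5 8 4 8 15 5 |

*Table 3: The nine schedules.*

### 3.2 Proof of Lemma 2.4

Write $[A]$ for 2520 times the cost of $A$. The jobs contribute as follows.

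| period | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 15 |
|---|---|---|---|---|---|---|---|---|
| contribution | 630 | 504 | 420 | 360 | 315 | 280 | 252 | 189 |

Suppose $A=(a_1\le\dots\le a_n)$ is short and unschedulable, with $[A]\le2305$. Merging two 8s or two 10s preserves the cost, so assume that each of 8, 10 and 15 occurs at most once. We have $a_1<n$, since otherwise the jobs can take turns. Also $n\le8$, since $[9^7,10,15]=2401$.

Any schedulable instance $(t_1\le\dots\le t_n)$ *forces* $a_i<t_i$ for some $i$. Every instance used in this way below comes from Fact 2.2 or Table 3. Inequalities between lists are entrywise.

**Case $n=5$.** Here $a_1=4$. The instances $(4^2,6^3)$ and $(4^3,8^2)$ force $a_3\le5$ and $a_4\le7$. Since $[4,4,5,7,15]=2313$, we have $a_2=a_3=5$. Now $(4,5^2,7^2)$ forces $a_4\le6$, and $(4,5^2,6,10)$ forces $a_4=5$ or $a_5\le9$. But $[4,5^3,15]=2331$ and $[4,5^2,6,9]=2338$.

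**Case $n=6$, $a_1=4$.** The instances $(4,7^5)$ and $(4^2,8^4)$ force $a_2\le6$ and $a_3\le7$. Next, $(4,6^3,8^2)$ forces $a_2\le5$ or $a_5\le7$. The latter is excluded by $[4,6,7^3,15]=2319$. So $A\le(4,5,7,9,10,15)$, which has value 2215.

Now $(4,5,6,8,9,15)$ forces $a_2=4$, $a_3\le5$, $a_6\le10$ or $a_4\le7$. (The alternative $a_5\le8$ implies $a_4\le7$.) The first two add at least 126 to the value. The third gives $[A]\ge[4,5,7,9,9,10]=2306$.

So $A\le(4,5,7,7,10,15)$, which has value 2295. Equality holds, because lowering any entry adds at least 28. But this instance merges into the schedulable $(4,5^2,7^2)$.

**Case $n=6$, $a_1=5$.** The instances $(5^2,7^4)$, $(5^3,8^3)$ and $(5^4,10^2)$ force $a_3\le6$, $a_4\le7$ and $a_5\le9$. Then $(4,6^3,8^2)$ forces $A\le(5,5,6,7,9,15)$ or $A\le(5,6,6,7,7,15)$. These have values 2257 and 2253. Finally, $(5^2,6,7^2,14)$ forces $a_3=5$, $a_4\le6$ or $a_6\le10$. Each adds at least 60, so $[A]\ge2313$.

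**Case $n=7$, $a_1=4$.** The instance $(4,8^6)$ forces $A\le(4,7,9^3,10,15)$, which has value 2271. Then $(4,7,9^4,11)$ forces $a_2\le6$, $a_3\le8$ or $a_7\le10$. Each adds at least 35, so $[A]\ge2306$.

**Case $n=7$, $a_1\in\{5,6\}$.** If $a_1=5$, then $(5^2,9^5)$ forces $a_3\le8$, and $a_2\ge6$ because $[5,5,8,9,9,10,15]=2324$. Hence $(5,6^2,9^4)$ forces $A\le(5,7,7,8,9,10,15)$, which has value 2260.

If $a_1=6$, then $(6^3,8^4)$ and $(6^4,9^3)$ force $A\le(6,7^3,8,10,15)$, which has value 2256.

In both situations, $(5,7^4,9,14)$ forces $a_2\le6$, $a_6\le8$ or $a_7\le10$. Each adds at least 60, so $[A]\ge2316$.

**Case $n=8$.** The instance $(6^2,9^6)$ forces $a_1\le5$ or $a_3\le8$. But $[5,9^5,10,15]=2345$ and $[7,7,8,9^3,10,15]=2316$.

Every case gives a contradiction. ∎

## 4 Conclusion

Given Kawamura's lemma, the bound $G(4)\ge0.84$ needs no further computer search. The gap between 0.84 and $5/6$ is only $1/150$, and a handful of long-period jobs recovers it under one of two folds. The instances without such jobs are few enough to schedule by hand.

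The same approach at density $17/20$ would have to recover $1/60$ and would leave many more cases. A proof with no computer input at all would need a replacement for Fact 2.3, which we do not have.

## References

[1] F. Fetik. Pinwheel density for large minimum periods and Bamboo Garden Trimming. arXiv:2612.50834, 2026.

[2] H. Fujiwara, G. Gutowski, K. Ouchi and A. Wolff. A simple computer-assisted proof of sharp density bounds for real-period pinwheel scheduling. arXiv:2611.10624, 2026.

[3] L. Gąsieniec, B. Smith and S. Wild. Towards the 5/6-density conjecture of pinwheel scheduling. *Proc. ALENEX*, 91–103, 2022.

[4] R. Holte, L. Rosier, I. Tulchinsky and D. Varvel. Pinwheel scheduling with two distinct numbers. *Theoretical Computer Science* 100(1), 105–135, 1992.

[5] A. Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. *PNAS* 123(32), e2530214123, 2026; arXiv:2606.27104. Preliminary version in *Proc. STOC*, 1816–1819, 2024. Lemma numbers refer to the journal version.

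[6] A. Mishra. An optimal density bound for discretized point patrolling. *Proc. SODA*, 2846–2875, 2026.

[7] A. Mishra, P. Rho and R. Kleinberg. Improving pinwheel density bounds for small minimums. arXiv:2508.18422, 2025.
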